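# BEATING LINEAR PROGRAMMING FOR THE MAXIMUM UNCAPACITATED FACILITY LOCATION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization version of the uncapacitated facility location problem, also known as the bank account location problem. Opening a facility at location $i$ costs $f_i$, serving client $j$ from it earns $c_{ij}$, and the goal is to maximize earnings minus fixed costs. As usual for this problem, values are measured from the reference point $\sum_j\min_i c_{ij}-\sum_i f_i$. The best guarantee known has been the ratio $2(\sqrt2-1)\approx0.828$ of Ageev & Sviridenko. We give a deterministic 0.86-approximation algorithm. We also show that the ratio 0.877 is NP-hard to achieve if the Unique Games Conjecture holds.

The algorithm rounds a semidefinite relaxation with a bell-shaped function, for which the probability of serving a client has a closed form. We prove that no linear relaxation of polynomial size, with a feasible region that depends only on the number of facilities, improves on $2(\sqrt2-1)$. When the earnings are a monotone submodular function given by a value oracle, we determine the approximation threshold exactly: it is $0.8263\ldots$.

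**Key words.** Facility location, approximation algorithms, semidefinite programming, randomized rounding, hardness of approximation

## 1. Introduction.

The uncapacitated facility location problem has two classical formulations, one that minimizes cost and one that maximizes profit. This paper concerns the second, whose worst-case analysis was begun by Cornuéjols, Fisher & Nemhauser [CFN77]. We are given a set $\mathcal F$ of $n$ facility locations with fixed costs $f_i\ge0$, a set $\mathcal D$ of clients, and a profit $c_{ij}$ for serving client $j$ from location $i$. We wish to choose a nonempty set $S\subseteq\mathcal F$ that maximizes
$$Z(S)=\sum_{j\in\mathcal D}\max_{i\in S}c_{ij}-\sum_{i\in S}f_i .$$
The two sums can nearly cancel, and $Z$ itself is NP-hard to approximate within any constant factor [FIMN13]. Solutions are therefore compared with a reference value [CFN77, AS99]. We set
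$$Z_R=\sum_{j\in\mathcal D}\min_{i\in\mathcal F}c_{ij}-\sum_{i\in\mathcal F}f_i,\qquad \mathsf{val}(S)=Z(S)-Z_R,\qquad \mathsf{OPT}=\max_S\mathsf{val}(S).$$
All of our results refer to this measure. A *$\rho$-approximation algorithm* runs in polynomial time and finds a set $S$ with $\mathsf{val}(S)\ge\rho\,\mathsf{OPT}$. We do not assume the triangle inequality.

The approximability of the metric minimization problem is now known. Chudak & Shmoys [CS03] rounded the linear programming relaxation of Balinski [Bal65] with a loss of $1+2/e$, and Guha & Khuller [GK99] proved a lower bound of $1.463\ldots$. Building on a result of OpenAI for the $k$-median problem [Ope26], Hajiaghayi, Mahdian & Mirrokni [HMM26] have attained this lower bound with the same relaxation. For minimization, then, the simplest linear program gives the best possible guarantee.

Much less has been known about maximization. The greedy algorithm has a guarantee of $1-1/e$ [CFN77]. Ageev & Sviridenko [AS99] recast the problem as a special case of maximum satisfiability and adapted the rounding of Goemans & Williamson [GW94]. They obtained the ratio $2(\sqrt2-1)\approx0.828$, which equals the integrality ratio of the linear program. They also proved that some ratio below 1 is NP-hard to achieve. We know of no later improvement to either bound.

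Semidefinite programming [GW95] is the natural tool to try next. The difficulty is that a client may be satisfied by any one of arbitrarily many facilities. The usual threshold rounding then leads to Gaussian orthant probabilities of unbounded dimension. For maximum satisfiability with clauses of all lengths, Avidor, Berkovitch & Zwick [ABZ05] prove a ratio of 0.7968 and conjecture 0.8434. When clause lengths are bounded, Raghavendra [Rag08] gives a semidefinite algorithm that is optimal under the Unique Games Conjecture [Kho02], but his theorem does not evaluate its ratio.

As in [CS03], we prescribe the probability of opening each facility, and then introduce dependencies that help the clients. Our dependencies come from a Gaussian vector whose covariance is supplied by the relaxation. Passing such a vector through a rounding function is a known technique [FL06, LLZ02]. The new element is the choice of function: the probability that a facility stays closed is a *Gaussian bell* in its coordinate. The bell is not monotone, but it stays in $[0,1]$, and the expectation of any product of bells can be computed exactly. This reduces the analysis to elementary inequalities, and no computer search is needed. Our main result is the following.

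THEOREM 1.1. *There is a deterministic 0.86-approximation algorithm for the maximum uncapacitated facility location problem.*

Let $\alpha_1=0.8769\ldots$ be the root in $(0,1)$ of $(3\alpha/4)^5=1-\alpha$.

THEOREM 1.2. *For every $\epsilon>0$, it is NP-hard to achieve the ratio $13/14+\epsilon$. If the Unique Games Conjecture holds, it is NP-hard to achieve the ratio $\alpha_1+\epsilon$.*

Under that conjecture, our algorithm is thus within two percent of the best possible. We have not determined the exact threshold, and we leave open whether it equals $\alpha_1$.

For the two methods used in earlier work, linear programming and submodularity, we do obtain exact limits. Let $\gamma=1.750\ldots$ be the positive root of $e^\gamma=1+e\gamma$, and let $\alpha_0=1-e^{-\gamma}=0.8263\ldots$.

THEOREM 1.3. *No family of linear relaxations of polynomial size, whose feasible region depends only on $n$, has a constant integrality ratio greater than $2(\sqrt2-1)$.*

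THEOREM 1.4. *Let $g$ be a monotone submodular function with $g(\varnothing)=0$, given by a value oracle, and consider maximizing $g(S)+\sum_{i\notin S}f_i$. For every fixed $\epsilon>0$, a randomized polynomial-time algorithm achieves the ratio $\alpha_0-\epsilon$ in expectation, and no algorithm with polynomially many queries achieves $\alpha_0+\epsilon$.*

The proofs of the last three theorems adapt established techniques, which are credited where they are used.

## 2. A Simple 0.826-approximation Algorithm.

In this section we recall the reformulation of [AS99] and describe an algorithm that is slightly weaker than theirs. It shows where independent rounding loses, and we will need it again in Section 6.

Fix a client $j$ and number the facilities so that $c_{1j}\ge\dots\ge c_{nj}$. For nonempty $S$, the quantity $\max_{i\in S}c_{ij}-c_{nj}$ is the sum of $c_{rj}-c_{r+1,j}$ over those $r<n$ for which $S$ meets $\{1,\dots,r\}$. We call $\{1,\dots,r\}$ a *request* of weight $c_{rj}-c_{r+1,j}$, and we say that it is *served* if $S$ meets it. Let $\mathcal N$ be the list of the requests of all clients, with weights $w_N\ge0$. Then
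$$\mathsf{val}(S)=\sum_{N\in\mathcal N:\,N\cap S\ne\varnothing}w_N+\sum_{i\notin S}f_i .\tag{2.1}$$
The two sums are the *earnings* and the *savings* of $S$.

From now on we maximize (2.1) over all sets $S$, including the empty set. This does not affect our algorithms: we can try each facility as a member of an optimal solution, and delete it together with the requests that it serves. It does not affect our lower bounds either. Any instance of (2.1) becomes a facility location instance if we create one client per request and add a free facility that earns nothing.

Let $\Omega=\sum_Nw_N+\sum_if_i$. Comparing $S=\mathcal F$ and $S=\varnothing$ gives the following.

FACT 1. $\mathsf{OPT}\ge\Omega/2$.

The linear programming relaxation is
$$(\mathsf P)\qquad\text{Maximize}\quad\sum_{N\in\mathcal N}w_Nz_N+\sum_{i\in\mathcal F}f_i(1-y_i)$$
$$\text{subject to}\quad z_N\le\sum_{i\in N}y_i,\qquad 0\le z_N\le1,\qquad 0\le y_i\le1\qquad(N\in\mathcal N,\ i\in\mathcal F).$$

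The definition of $\gamma$ gives $\alpha_0=\gamma e^{1-\gamma}$. Applying $e^{u-1}\ge u$ with $u=\gamma(1-y)$, we obtain the next fact.

FACT 2. *For each $y\in[0,1]$, $e^{-\gamma y}\ge\alpha_0(1-y)$.*

Solve P, and keep each facility $i$ closed with probability $e^{-\gamma y_i}$, independently. By Fact 2, the expected savings are at least $\alpha_0\sum_if_i(1-y_i)$. A request $N$ is served with probability at least $1-e^{-\gamma z_N}$, which is at least $\alpha_0z_N$ by concavity. Hence the expected value is at least $\alpha_0\,\mathsf{OPT}$.

The loss is greatest for short requests with $\sum_{i\in N}y_i=1$. If a distribution over integer solutions has these marginals and always serves $N$, then it opens exactly one facility of $N$. The facilities of $N$ should therefore be negatively correlated, but P carries no information about correlations.

## 3. A Randomized Algorithm.

We add symmetric variables $y_{ih}$, which indicate that both $i$ and $h$ are open, with $y_{ii}=y_i$. If $K$ of the $k$ facilities in a request are open, then $K(k+1-K)$ is zero for $K=0$ and at least $k$ otherwise. Thus every integer solution satisfies
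$$|N|\,z_N\le(|N|+1)\sum_{i\in N}y_i-\sum_{i,h\in N}y_{ih}\qquad\text{for each }N\in\mathcal N,\tag{3.1}$$
where the last sum is over ordered pairs, including $i=h$. It also satisfies
$$\Sigma:=(y_{ih}-y_iy_h)_{i,h\in\mathcal F}\succeq0 .\tag{3.2}$$
By taking a Schur complement, (3.2) can be written as a linear matrix inequality. Adding (3.1) and (3.2) to P gives a semidefinite relaxation of polynomial size, which we call SDP.

For $y\in[0,1]$, define
$$m(y)=0.375+1.43\,y,\qquad P(y)=\tfrac23+y(1-y),$$
$$\kappa(y)=0.86\,(1-y)\sqrt{\tfrac32P(y)}\;\exp\Big(\frac{m(y)^2}{2P(y)}\Big).$$
The algorithm BELL ROUNDING takes any feasible solution to SDP and proceeds as in Table 3.1.

| Step | |
|---|---|
| 1. | sample a Gaussian vector $(G_i)_{i\in\mathcal F}$ with mean 0 and covariance $\Sigma$ |
| 2. | $p_i\leftarrow\kappa(y_i)\exp\big(-\tfrac34(m(y_i)+G_i)^2\big)$ for each $i\in\mathcal F$ |
| 3. | independently for each $i$, keep $i$ closed with probability $p_i$, and open it otherwise |

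TABLE 3.1. *The algorithm* BELL ROUNDING.

The following lemma, proved in Section 7, shows that the $p_i$ are probabilities.

LEMMA 3.1. *For each $y\in[0,1]$, $\kappa(y)\le\exp\big(-\frac12(y-\frac14)^2\big)$.*

Both the savings and the earnings are computed from one standard integral.

FACT 3. *If $G$ is a Gaussian vector with mean 0 and covariance $M$, and $\mu$ is a fixed vector, then*
$$\mathsf E\exp\big(-\tfrac34\|\mu+G\|^2\big)=\det\big(I+\tfrac32M\big)^{-1/2}\exp\Big(-\tfrac12\mu^{T}\big(\tfrac23I+M\big)^{-1}\mu\Big).$$

In one dimension this follows by completing the square. The general case follows by diagonalizing $M$.

LEMMA 3.2. *Facility $i$ stays closed with probability $0.86(1-y_i)$.*

*Proof.* The variance of $G_i$ is $y_i(1-y_i)$. Apply Fact 3 in one dimension, together with the definition of $\kappa$. ∎

Next fix a request $N$, and let $\Sigma_N$ be the corresponding principal submatrix of $\Sigma$. Put
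$$k=|N|,\qquad a=\sum_{i\in N}y_i,\qquad T=\operatorname{tr}\Sigma_N=\sum_{i\in N}y_i(1-y_i),\qquad V=\mathbf 1^T\Sigma_N\mathbf 1,$$
and define
$$\Psi=\sum_{i\in N}\big(y_i-\tfrac14\big)^2+\ln\big(1+\tfrac32T\big)+\frac{(0.375\,k+1.43\,a)^2}{2k/3+V}.\tag{3.3}$$

LEMMA 3.3. *The probability that $N$ is not served is at most $e^{-\Psi/2}$.*

*Proof.* This probability is $\mathsf E\prod_{i\in N}p_i$. It equals $\prod_{i\in N}\kappa(y_i)$ times the expression in Fact 3, with $M=\Sigma_N$ and $\mu=(m(y_i))_{i\in N}$. Lemma 3.1 gives the first term of (3.3). The eigenvalues of $\Sigma_N$ are nonnegative, so $\det(I+\frac32\Sigma_N)\ge1+\frac32T$, which gives the second term. The third comes from the Cauchy–Schwarz inequality:
$$\mu^T\big(\tfrac23I+\Sigma_N\big)^{-1}\mu\ \ge\ \frac{(\mathbf 1^T\mu)^2}{\mathbf 1^T(\frac23I+\Sigma_N)\mathbf 1}.\qquad∎$$

The largest eigenvalue of $\Sigma_N$ is at most its trace, and $V=\sum_{i,h\in N}y_{ih}-a^2$. Writing $z=z_N$, the constraints of SDP therefore imply
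$$0\le z\le\min\{1,a\},\qquad0\le V\le kT,\qquad V\le(k+1)a-a^2-kz .\tag{3.4}$$

To see why this helps, suppose that $z=1$. The last inequality then reads $V\le(a-1)(k-a)$. When $a=1$, which was the bad case in Section 2, we get $V=0$, and the denominator in (3.3) is as small as possible. The variance $V$ can be large only if $a$ is large, and then the numerator is large as well. The next lemma quantifies this tradeoff for every $k$. Its proof is also in Section 7.

LEMMA 3.4. *Let $\sigma=1-e^{-1.97}>0.8605$. For any $k\ge1$ numbers $y_i\in[0,1]$, and any numbers $V$ and $z$ that satisfy (3.4), we have $\Psi\ge-2\ln(1-\sigma z)$.*

By Lemmas 3.3 and 3.4, each request $N$ is served with probability at least $\sigma z_N$. Together with Lemma 3.2, this gives the following theorem.

THEOREM 3.5. *For any feasible solution to* SDP*, the expected value of the set opened by* BELL ROUNDING *is at least*
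$$0.8605\sum_{N\in\mathcal N}w_Nz_N+0.86\sum_{i\in\mathcal F}f_i(1-y_i).$$

## 4. Derandomization.

We now prove Theorem 1.1 by the method of conditional expectations. The small surplus in the first coefficient of Theorem 3.5 will pay for all numerical errors.

The feasible region of SDP is bounded. It contains a ball of inverse polynomial radius around the point with $y_i=1/2$, $y_{ih}=1/4$ for $i\ne h$, and $z_N=1/4$. Hence the ellipsoid method finds a rational feasible solution of value at least $(1-10^{-6})\mathsf{OPT}$ in polynomial time. For this solution, let $C=\sum_Nw_Nz_N$ and $F=\sum_if_i(1-y_i)$.

Choose vectors $v_i\in\mathbb R^n$ with Gram matrix $\Sigma$, and write $G_i=v_i\cdot x$, where $x$ has independent standard Gaussian coordinates. Given $x$, the expected value of the output is
$$W(x)=\sum_Nw_N\Big(1-\prod_{i\in N}p_i(x)\Big)+\sum_if_ip_i(x)\ \in[0,\Omega].$$
Let $W_r(x_1,\dots,x_r)$ be the conditional expectation of $W$ given the first $r$ coordinates. Fact 3 gives a formula for $W_r$: the fixed coordinates are absorbed into $\mu$, and $M$ is the Gram matrix of the remaining coordinates. Thus $W_r$ can be evaluated to any inverse polynomial accuracy.

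Since $\|v_i\|\le1/2$, each partial derivative of $p_i$ has absolute value at most 1. Hence $W_r$ is $n\Omega$-Lipschitz in each coordinate.

Let $\delta=10^{-6}/n$, and suppose that $x_1,\dots,x_r$ have been fixed. By Chebyshev's inequality, $|x_{r+1}|>\delta^{-1/2}$ with probability at most $\delta$. It follows that some multiple of $\delta/n$ in $[-\delta^{-1/2},\delta^{-1/2}]$ gives $W_{r+1}\ge W_r-2\delta\Omega$. We evaluate all of these candidates to within $\delta\Omega/2$ and keep the best, losing at most $3\delta\Omega$.

After $n$ steps, we replace each $p_i(x)$ by a rational number in $[0,1]$ within $\delta$ of it, which loses at most $n\delta\Omega$. Since $W$ is multilinear in the $p_i$, we can then set them to 0 or 1 one at a time without further loss. By Fact 1, the total loss is at most $4n\delta\Omega\le8\cdot10^{-6}\,\mathsf{OPT}$.

Finally, we return the better of the resulting set $S$ and the empty set. Since $\mathsf{val}(\varnothing)\ge F$, the value returned is at least
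$$0.9996\,\mathsf{val}(S)+0.0004\,F\ \ge\ 0.86005\,(C+F)-8\cdot10^{-6}\,\mathsf{OPT}\ \ge\ 0.86\,\mathsf{OPT}.$$
This proves Theorem 1.1.

## 5. Lower Bounds.

Three of our lower bounds have the same form. A hidden solution opens a fraction $y$ of the facilities and serves every request. Any solution that can be found, if it keeps a fraction $p$ closed, serves only about a fraction $1-p^k$ of the requests. The next fact chooses the total fixed cost $\lambda$ for such an instance.

FACT 4. *Let $k>1$ and $0<y<1$. Let $\alpha=\alpha(k,y)$ be the root in $(0,1)$ of $(\alpha(1-y))^k=1-\alpha$, and let $\lambda=\lambda(k,y)=k(\alpha(1-y))^{k-1}$. Then*
$$1-p^k+\lambda p\le\alpha\,\big(1+\lambda(1-y)\big)\qquad\text{for all }p\in[0,1].$$

Indeed, the left side is concave, and its derivative vanishes at $p=\alpha(1-y)$, where equality holds. Note that $\alpha(2,\frac12)=2(\sqrt2-1)$ and $\alpha(5,\frac14)=\alpha_1$.

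We begin with the conditional part of Theorem 1.2. The reduction follows Austrin & Mossel [AM09], in the form without negations studied by Austrin & Håstad [AH13].

A *unique game* is a bipartite graph with a permutation $\pi_{uv}$ of $\{1,\dots,R\}$ on each edge $uv$, where $u$ is the left endpoint. A labeling $L$ satisfies $uv$ if $\pi_{uv}(L(v))=L(u)$. The Unique Games Conjecture states that for each $\eta>0$ there is an $R$ for which the following cases are NP-hard to distinguish: some labeling satisfies a fraction $1-\eta$ of the edges, or no labeling satisfies more than a fraction $\eta$.

Let $\nu$ be the distribution on $\{0,1\}^R$ whose coordinates are independent with mean $1/4$. For $h:\{0,1\}^R\to[0,1]$, the *degree-$d$ influence* of coordinate $b$ is the sum of the squared Fourier coefficients of $h$, with respect to $\nu$, over sets of size at most $d$ that contain $b$. Each influence is convex in $h$ and at most 1, and the influences sum to at most $d$. We use the following special case of a theorem of Mossel.

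LEMMA 5.1 ([Mos10]; see also [AM09]). *Let $\mu$ be a pairwise independent distribution on $\{0,1\}^5$ with full support, in which each coordinate has mean $1/4$. Choose $x^1,\dots,x^5\in\{0,1\}^R$ by drawing $(x^1_b,\dots,x^5_b)$ from $\mu$, independently for each $b$. For each $\epsilon>0$ there are $d$ and $\tau>0$, independent of $R$, with the following property. If all degree-$d$ influences of $h:\{0,1\}^R\to[0,1]$ are below $\tau$, then $\mathsf E\prod_{r=1}^5h(x^r)\ge(\mathsf E_\nu h)^5-\epsilon$.*

LEMMA 5.2. *If the Unique Games Conjecture holds, every constant ratio greater than $\alpha_1$ is NP-hard to achieve.*

*Proof.* Let $\mu_0$ give probability $3/16$ to each of the five unit vectors and probability $1/16$ to the all-ones vector. Each coordinate is 1 with probability $1/4$, and any two are both 1 with probability $1/16$. Thus $\mu_0$ is pairwise independent, and it never produces the zero vector.

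Fix a small rational $\epsilon>0$. Let $\mu$ draw from $\mu_0$ with probability $1-\epsilon$, and otherwise draw five independent bits of mean $1/4$. Then Lemma 5.1 applies to $\mu$. Let $\lambda=\lambda(5,\frac14)$; replacing it by a nearby rational changes all values below by an arbitrarily small amount.

Given a unique game, choose a left vertex $u$ with probability proportional to its degree. Choose five independent uniform neighbors $v_1,\dots,v_5$ of $u$, and choose $x^1,\dots,x^5$ as in Lemma 5.1. Our instance has a facility $(v,x)$ for each right vertex $v$ and each $x\in\{0,1\}^R$, with fixed cost $\lambda\,\mathsf{Prob}\{v_1=v\}\,\nu(x)$. For each outcome of the experiment it has the request
$$\{(v_r,\;x^r\circ\pi_{uv_r}):r=1,\dots,5\},$$
whose weight is the probability of that outcome.

Suppose that $L$ satisfies a fraction $1-\eta$ of the edges. Open $(v,x)$ if and only if $x_{L(v)}=1$. The savings are $3\lambda/4$. If all five edges $uv_r$ are satisfied, the request is served unless $x^r_{L(u)}=0$ for every $r$. Hence $\mathsf{OPT}\ge1+3\lambda/4-\epsilon-5\eta$.

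Now suppose that no labeling satisfies more than a fraction $\eta$, and let $S$ be any solution. Let $h_v(x)$ be 1 if $(v,x)\notin S$ and 0 otherwise. For a left vertex $u$, let $h_u(x)$ be the average of $h_v(x\circ\pi_{uv})$ over its neighbors $v$. Since the $v_r$ are independent given $u$,
$$\mathsf{val}(S)=\mathsf E_u\Big[1-\mathsf E\prod_{r=1}^5h_u(x^r)+\lambda\,\mathsf E_\nu h_u\Big].$$
Call $u$ *influential* if some coordinate $b_u$ has degree-$d$ influence at least $\tau$ on $h_u$. If $u$ is not influential, then Lemma 5.1 and Fact 4 bound the bracket by $\alpha_1(1+3\lambda/4)+\epsilon$. The bracket is always at most $1+\lambda$.

It remains to show that few vertices are influential. Give each influential $u$ the label $b_u$. Give each right vertex $v$ a random label among the at most $2d/\tau$ coordinates with influence at least $\tau/2$ on $h_v$. Label all other vertices arbitrarily. By convexity, $\pi_{uv}^{-1}(b_u)$ is such a coordinate for at least a fraction $\tau/2$ of the neighbors of an influential $u$. So in expectation at least a fraction $\tau^2/(4d)$ of the edges at $u$ are satisfied.

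Therefore $u$ is influential with probability at most $4d\eta/\tau^2$. Choosing first $\epsilon$ and then $\eta$ small enough proves the lemma. ∎

For the unconditional part we use a theorem of Håstad [Hås01]. Given linear equations modulo 2 with three distinct variables each, it is NP-hard to decide whether a fraction $1-\epsilon$ of them can be satisfied or at most a fraction $1/2+\epsilon$.

LEMMA 5.3. *Every constant ratio greater than $13/14$ is NP-hard to achieve.*

*Proof.* Create facilities $(x,0)$ and $(x,1)$ for each variable $x$. For each equation, on variables $x_1,x_2,x_3$, do the following.

- For each of its four violating assignments $(b_1,b_2,b_3)$, add the request $\{(x_r,1-b_r):r=1,2,3\}$ with weight 2.
- For each $r$, add the request $\{(x_r,0),(x_r,1)\}$ with weight 1, and add 1 to the fixed cost of both of these facilities.

Call a variable *proper* if exactly one of its facilities is open. An equation with three proper variables contributes 14 to the value if it is satisfied, and 12 otherwise.

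Every other equation contributes at most 13. Indeed, if both facilities of one of its variables are open, that variable contributes 1 in place of 2. If not, some variable has no open facility, and then one of the four requests of weight 2 is unserved.

Giving the improper variables independent random values makes each such equation contribute 13 in expectation. Hence some optimal solution is an assignment. Its average value per equation is at least $14-2\epsilon$ in one case, and at most $13+2\epsilon$ in the other. ∎

This proves Theorem 1.2, and we turn to Theorem 1.3.

DEFINITION 5.4. *A* linear relaxation *for $n$ facilities consists of a polyhedron $Q$, a point of $Q$ for each solution $S$, and an affine function for each instance, which equals $\mathsf{val}(S)$ at the point of $S$. Its* size *is the number of inequalities defining $Q$. It has* integrality ratio *at least $\rho$ if, for every instance, $\mathsf{OPT}$ is at least $\rho$ times the maximum of the affine function over $Q$.*

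This is the model of Chan, Lee, Raghavendra & Steurer [CLRS16]. Using the gap instances of [CMM09], they proved the following for every $\epsilon>0$. No family of polynomial-size linear relaxations of maximum cut has value at most $1-\epsilon$ on all graphs whose largest cut has at most a fraction $1/2+\epsilon$ of the edges. Our proof uses only requests of size 2. For such instances, P with a variable for every pair is a relaxation of size $O(n^2)$ in this model.

*Proof of Theorem 1.3.* Let $\beta=\alpha(2,\frac12)$ and $\lambda=\lambda(2,\frac12)$. Given a graph with edge set $E$, make each edge a request of weight $1/|E|$, and set $f_i=\lambda\deg(i)/(2|E|)$. If $\mathsf{cut}(S)$ is the fraction of edges cut by $S$, then
$$\mathsf{cut}(S)=\mathsf{val}(S)+\mathsf{val}(\mathcal F-S)-1-\lambda .$$
Thus a relaxation $Q$ for our problem gives a relaxation $Q\times Q$ for maximum cut, of twice the size.

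Suppose that every cut has at most a fraction $1/2+\epsilon$ of the edges. Fix $S$, let $x_i$ indicate that $i\notin S$, and let $p$ be the degree-weighted mean of the $x_i$. Form a cut by placing each $i$ on the first side with probability $(1+x_i-p)/2$, independently. Its expected fraction of edges is $\frac12-\frac12(\mathsf E_{ih\in E}[x_ix_h]-p^2)$. Hence $\mathsf E_{ih\in E}[x_ix_h]\ge p^2-2\epsilon$, and Fact 4 gives $\mathsf{OPT}\le\beta(1+\lambda/2)+2\epsilon$.

If $Q$ has ratio $\rho>\beta$, then the value of $Q\times Q$ on such a graph is at most
$$1-(2+\lambda)(1-\beta/\rho)+4\epsilon/\rho .$$
This is less than $1-\epsilon$ for small $\epsilon$, so $Q$ cannot have polynomial size. ∎

## 6. Extensions.

The earnings in (2.1) are a monotone submodular function of $S$. In this section we allow any such function $g$, and prove Theorem 1.4. Write $f(S)=\sum_{i\in S}f_i$. As in Fact 1, $g(\mathcal F)+f(\mathcal F)\le2\,\mathsf{OPT}$.

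Sums of submodular and linear functions have been studied by Sviridenko, Vondrák & Ward [SVW17] and by Bodek & Feldman [BF22], without the constant $f(\mathcal F)$ that is part of our objective. We guess the linear term, as in [SVW17]. We then replace the linear program of Section 2 by the measured continuous greedy algorithm of Feldman, Naor & Schwartz [FNS11].

LEMMA 6.1. *The ratio $\alpha_0-O(\epsilon)$ can be achieved in expectation, in time polynomial in the input size and $1/\epsilon$.*

*Proof.* Let $O$ be optimal. By trying multiples of $\epsilon f(\mathcal F)$, we may assume that we know a number $B$ with $f(O)\le B\le f(O)+\epsilon f(\mathcal F)$.

For $u\ge0$, let $S(u)$ contain each $i$ independently with probability $1-e^{-u_i}$, and let $H(u)=\mathsf E\,g(S(u))$. Then $\partial_iH(u)=\mathsf E[g(S(u)\cup\{i\})-g(S(u))]$. Monotonicity and submodularity give
$$\sum_{i\in O}\partial_iH(u)\ge g(O)-H(u).$$
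All second derivatives of $H$ have absolute value at most $g(\mathcal F)$.

Start at $u=0$, and take $r=\lceil\gamma n^2/\epsilon\rceil$ steps of length $\delta=\gamma/r$. In each step, estimate every $\partial_iH(u)$ to within $\epsilon g(\mathcal F)/n$ by sampling. Polynomially many samples make all estimates accurate with probability $1-\epsilon$. Choose $d\in[0,1]^n$ with $\sum_if_id_i\le B$ to maximize the estimated directional derivative, and add $\delta d$ to $u$.

The indicator vector of $O$ is a candidate for $d$, so each step increases $H$ by at least $\delta(g(O)-H(u)-3\epsilon g(\mathcal F))$. At the end, therefore, $H(u)\ge\alpha_0g(O)-3\epsilon g(\mathcal F)$.

Moreover, $u=\gamma y$ for some $y\in[0,1]^n$ with $\sum_if_iy_i\le B$. By Fact 2, the expected savings of $S(u)$ are at least $\alpha_0(f(\mathcal F)-B)$. Adding the two bounds proves the lemma. ∎

The matching bound uses the hidden-set method of [FMV11, Von13]. It is smaller than $2(\sqrt2-1)$ because a submodular function can imitate requests of fractional size.

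LEMMA 6.2. *No algorithm with polynomially many value queries achieves a constant ratio greater than $\alpha_0$.*

*Proof.* Let $y\in(0,\frac12]$ be rational, $k=1/y$, and $\lambda=\lambda(k,y)$. For $a,b\ge0$, define
$$\phi(a,b)=\begin{cases}ab^{k-1}&\text{if }a\le b,\\ (ya+(1-y)b)^k&\text{if }a\ge b.\end{cases}$$
The two pieces have the same values and the same first derivatives on the diagonal. Since $k\ge2$, both partial derivatives of $\phi$ are nonnegative and nondecreasing in each argument.

Choose a uniformly random set $O$ of $yn$ facilities, and let $f_i=\lambda/n$. For a set $S$, let $a$ and $b$ be the fractions of $O$ and of $\mathcal F-O$ that lie outside $S$. Define
$$g(S)=(1+y\epsilon)^k-\phi(a+\epsilon,b).$$
By the properties of $\phi$, the function $g$ is monotone and submodular, with $g(\varnothing)=0$. Also $g(O)=(1+y\epsilon)^k-\epsilon\ge1$, so $\mathsf{OPT}\ge1+\lambda(1-y)$.

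For a fixed $S$, Hoeffding's inequality shows that $a+\epsilon\ge b$, except with probability exponentially small in $n$. In that case $g(S)=(1+y\epsilon)^k-(p+y\epsilon)^k$, where $p=1-|S|/n$. This expression does not depend on $O$.

Fix the random bits of the algorithm, and run it with this expression as its oracle. By a union bound, with probability $1-o(1)$ the expression agrees with $g$ on every query and on the output. The output then has value at most $1-p^k+\lambda p+O(\epsilon)$ for some $p\in[0,1]$. By Fact 4, the ratio is at most $\alpha(1/y,y)+O(\epsilon)+o(1)$.

Finally, let $y$ tend to $1-1/\gamma<1/2$. At that value, $(\alpha_0(1-y))^{1/y}=e^{-\gamma}=1-\alpha_0$, and so $\alpha(1/y,y)$ tends to $\alpha_0$. ∎

## 7. Proof of Lemmas 3.1 and 3.4.

*Proof of Lemma 3.1.* Since $\kappa(1)=0$, assume that $y<1$. We write $m$ and $P$ for $m(y)$ and $P(y)$, and set
$$\ell(y)=-2\ln\kappa(y)=-2\ln\big(0.86(1-y)\big)-\ln\big(\tfrac32P\big)-\frac{m^2}{P}.$$
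We must show that $\ell(y)\ge(y-\frac14)^2$. Differentiating twice gives $\frac12\ell''(y)=(1-y)^{-2}-U(y)/P^3$, where $P'=1-2y$ and
$$\begin{aligned}U(y)&=(1.43^2-1)P^2+\big(m^2-2.86\,mP'-\tfrac12P'^2\big)P+m^2P'^2\\&=y^4+1.1174\,y^3+6.011675\,y^2+1.223125\,y-0.349558\ldots.\end{aligned}$$
We also have
$$\frac{P^3}{(1-y)^2}=\frac{8}{27(1-y)^2}+\frac{4y}{3(1-y)}+2y^2+y^3-y^4,$$
$$P^3=\tfrac8{27}+\tfrac43y+\tfrac23y^2-3y^3-y^4+3y^5-y^6 .$$
Expanding in powers of $y$, we obtain
$$P^3\big(\tfrac12\ell''-1\big)=(0.3495\ldots)-(0.6305\ldots)y-(2.4561\ldots)y^2+(5.4011\ldots)y^3+\tfrac{49}{27}y^4+\tfrac19y^5+\cdots,$$
and all later coefficients are positive. The right side is therefore at least
$$0.349-0.631y-2.457y^2+5.4y^3=5.4(y-0.4)^2(y+0.345)+0.05092-0.0046y\ \ge\ 0.04 .$$
Since $0<P<1$, it follows that $\frac12\ell''\ge1.04$ on $[0,1)$.

Direct evaluation gives $\ell(\frac14)=0.00101\ldots$ and $\ell'(\frac14)=-0.0036\ldots$. With $x=y-\frac14$, Taylor's theorem yields
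$$\ell(y)\ge0.001-0.004|x|+1.04x^2\ge x^2 .\qquad∎$$

*Proof of Lemma 3.4.* Let $R(z)=-2\ln(1-\sigma z)$, so that $R(1)=3.94$. We first treat the largest value of $z$ allowed by (3.4), in two claims. Both use the inequality
$$\ln\big(1+\tfrac32x\big)\ge x\qquad(0\le x\le\tfrac34),\tag{7.1}$$
which follows from concavity and $\ln(17/8)>3/4$.

**Claim 1.** *If $a\ge1$ and $z=1$, then $\Psi\ge3.94$.*

**Claim 2.** *If $a<1$ and $z=a$, then $\Psi\ge R(a)$.*

To deduce the lemma, let $z_0=\min\{1,a\}$ and $V_0=\max\{0,V-k(z_0-z)\}$. The quantity $(k+1)a-a^2-kz_0$ equals $(a-1)(k-a)$ if $a\ge1$ and $a(1-a)$ otherwise, so it is nonnegative. Hence $V_0$ and $z_0$ satisfy (3.4). Moreover,
$$\tfrac23k+V\le\big(\tfrac23k+V_0\big)\big(1+\tfrac32(z_0-z)\big).$$
All terms of (3.3) are nonnegative, so the claims give
$$\Psi\ge\frac{R(z_0)}{1+\frac32(z_0-z)}.$$
It now suffices to show that $R(z)(1+\frac32(z_0-z))$ is nondecreasing on $[0,z_0]$. With $u=1-\sigma z$, we have $R'(z)=2\sigma/u$ and $R(z)=2\ln(1/u)\le2/(eu)$. The derivative in question is at least $R'(z)-\frac32R(z)\ge(2\sigma-3/e)/u>0$.

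It remains to prove the claims.

*Proof of Claim 1.* Let $y=a/k$, $q=1-y$ and $m=m(y)$. If $q=0$, then $T=V=0$ and $\Psi\ge\frac32(1.805)^2>3.94$. So assume that $q>0$.

Put $t=V/k$, $s=\frac32t$ and $\theta=aq$. Note that $\sum_i(y_i-y)^2=\theta-T$. Together with (3.4), this gives
$$t\le T\le\theta,\qquad\theta\ge t+q,\qquad k=\frac{\theta}{yq}\ge\frac1y+\frac t{yq}.\tag{7.2}$$
It also lets us rewrite (3.3) as
$$\Psi=k\big(y-\tfrac14\big)^2+\frac{\frac32km^2}{1+s}+J,\qquad\text{where } J=\theta-T+\ln\big(1+\tfrac32T\big).$$
The expression $J$ is concave in $T$. Evaluating it at $T=t$ and $T=\theta$, and using $\theta\ge t+q$, we get
$$J\ge\min\big\{q+\ln(1+s),\ \ln(1+s+\tfrac32q)\big\}.$$

Define $\omega(x)=\ln(1+x)+1/(1+x)$ for $x\ge0$. Then $\omega(0)=1$ and $0\le\omega'\le1/4$. In particular, $\omega(\frac32q)\le1+q$. The function $(1+s)\ln(1+s+x)$ is convex in $s\ge0$, and its derivative at $s=0$ is $\omega(x)$. Using its tangent at $s=0$, for both $x=0$ and $x=\frac32q$, we obtain
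$$(1+s)J\ge\min\big\{q,\ln(1+\tfrac32q)\big\}+s\,\omega\big(\tfrac32q\big).$$
Combining this with the bound on $k$ in (7.2) yields $(1+s)\Psi\ge A+sB$, where
$$A=\frac{\frac32m^2+(y-\frac14)^2}{y}+\min\big\{q,\ln(1+\tfrac32q)\big\},\qquad B=\frac{m^2}{yq}+\omega\big(\tfrac32q\big).$$
Both depend only on $y$. We show that both exceed 3.94.

The first term of $A$ equals $0.2734375/y+1.10875+4.06735\,y$. If $y\ge\frac14$, the minimum in $A$ equals $1-y$ by (7.1). The arithmetic-geometric mean inequality then gives
$$A\ge2.10875+2\sqrt{0.2734375\cdot3.06735}>3.9403 .$$
On $0\le y\le\frac14$, the minimum in $A$ is concave in $y$. It is at least $0.91-0.64y$ at both endpoints, and hence throughout. In this range,
$$A\ge2.01875+2\sqrt{0.2734375\cdot3.42735}>3.95 .$$

For $B$, write $m=0.375q+1.805y$. Then $m^2/(yq)\ge4\cdot0.375\cdot1.805=2.7075$ for all $y$. This ratio increases with $y$ once $1.805y\ge0.375q$, and in particular for $y\ge0.2$. Since $\omega$ is increasing, we have the lower bounds in Table 7.1. The two entries in each row sum to more than 3.94. □

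| range of $y$ | $m^2/(yq)$ | $\omega(\frac32q)$ |
|---|---|---|
| $0<y\le0.2$ | 2.7075 | 1.242 |
| $0.2\le y\le0.28$ | 2.73 | 1.213 |
| $0.28\le y<1$ | 2.98 | 1 |

TABLE 7.1. *Lower bounds on the two terms of $B$.*

*Proof of Claim 2.* In this case (3.4) gives $V\le a(1-a)$. We have $\sum_i(y_i-\frac14)^2=k/16+a/2-T$. For the last term of (3.3) we use $X^2/Y\ge2\xi X-\xi^2Y$, which holds for all $\xi$ and all $Y>0$. This gives
$$\Psi\ge k\big(\tfrac1{16}+\tfrac34\xi-\tfrac23\xi^2\big)+\big(\tfrac12+2.86\,\xi\big)a-\xi^2a(1-a)+\ln\big(1+\tfrac32T\big)-T .$$

If $T\le\frac34$, take $\xi=1.2029$. The coefficient of $k$ is then positive, $\frac12+2.86\xi>3.94$, and $\xi^2<1.45$. By (7.1),
$$\Psi\ge3.94\,a-1.45\,a(1-a).\tag{7.3}$$

If $T>\frac34$, then $T\le a-a^2/k$ and $a<1$ force $k\ge5$. Also $T<1$, so $\ln(1+\frac32T)-T\ge\ln\frac52-1>-0.09$. Taking $\xi=1$, we get
$$\Psi\ge\tfrac{35}{48}-0.09+3.36\,a-a(1-a),$$
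which again implies (7.3).

Finally, $R(a)/a$ is a power series with nonnegative coefficients, so it is convex on $[0,1]$. Its value is $2\sigma<2.49$ at $a=0$ and $3.94$ at $a=1$. Hence $R(a)/a\le3.94-1.45(1-a)$, and (7.3) gives $\Psi\ge R(a)$. ∎
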